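\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\Brack[1]{[\![#1]\!]}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\K{\mathcal{K}}
\newcommand\W{\mathcal{W}}
\newcommand\E{\mathcal{E}}
\newcommand\Rhi{\overline{R}}
\newcommand\Rlo{\underline{R}}
\newcommand\mulo{\underline{\mu}}
\newcommand\tdec{t^{\mathrm{dec}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The Exact Approximation Threshold for Adversarial Wildfires}
\author{Claude}
\date{Autonomous unpublished manuscript}

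\begin{document}
\maketitle

\begin{abstract}
The adversarial wildfire model of Brun, Sun, and Watson asks how soon an uncertain wind can drive one fire to every element of a power grid contingency. We determine how accurately this minimum time-to-outage can be computed in polynomial time. To each convex spread law and wind uncertainty set we associate a geometric constant $\rho$. A single periodic wind, whose pattern depends on neither the fuel map nor the grid, reaches everything that any wind can reach with a slowdown arbitrarily close to $\rho$. In continuous time, or with short periods, this gives an approximation algorithm with any ratio above $\rho$. We prove that every ratio below $\rho$ is NP-hard to achieve, even on rasters with three fuel types. When the wind may point in any direction, $\rho$ is $2\pi$ times the largest rate of spread divided by the largest perimeter of a spread set. This is about $1.96$ for the calibrated Rothermel model. The same constant is the exact worst-case error of screening a contingency by its subsets of any fixed size. If the fuel contrast is bounded, the problem has an approximation scheme for any number of elements.
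\end{abstract}

\section{Introduction}

A wildfire can remove several lines of a power grid within hours. An operator cannot protect against every combination of outages, and so needs to know which combinations a fire can cause, and how soon. \citet{brun2026} formulate this question as an optimization problem. An adversary selects the ignition point and a wind history, and the fire spreads over a heterogeneous landscape according to the model of \citet{rothermel1972}. The earliest time at which the fire can have reached all elements of a contingency is its \emph{minimum time-to-outage}.

The elements compete for one wind. A wind that speeds the fire toward one line may do little for another, and the fire has many routes to each. \citet{brun2026} observe this effect in their experiments. They treat it by relaxing the spread sets and solving a mixed-integer conic program, for contingencies of up to five elements. This approach bounds neither the running time nor the error in the outage time. It leaves open how large the effect of the shared wind can be, and how much of it a scalable method can capture.

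In this work, we answer both questions with one constant $\rho$, which depends only on the spread law and the wind uncertainty set. Sharing the wind delays the outage by a factor of at most $\rho$, on every landscape and for any number of elements. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method has a guarantee better than $\rho$. Hence a collection of independent shortest path computations has the best possible worst-case accuracy, and no polynomial-time convex relaxation can improve on it.

\subsection{Literature Review}

Robust models for grids under wildfire typically place an uncertainty set on outages or ignition risk (e.g., \citealt{tapia2026}). \citet{brun2026} instead derive the outages from spread dynamics. We know of no earlier complexity result or approximation guarantee for their problem. \citet{delazeri2026} prove strong NP-completeness for wildfire \emph{suppression} on graphs, where the weather is fixed and the decision is where to place resources.

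Fire fronts are modeled by differential inclusions in \citet{bressan2007}. \citet{markvorsen2025} study fastest paths under a prescribed time-dependent speed profile. For a stationary profile, \citet{cheng2008} approximate fastest paths through polygonal regions, and we use their algorithm as a subroutine. Our periodic wind applies the classical principle that rapid switching realizes averaged velocities \citep{aubin1984}.

Steering many objects with one signal is related to the shortest common supersequence problem \citep{jiang1995}, and our periodic wind is analogous to the supersequence that cycles through the alphabet. \citet{fekete2026} encode words as corridors to prove NP-hardness of gathering particles under uniform control. Hardness for supersequences does not transfer directly to fire, because a wind may change at any instant and advances the fire in many directions at once, at fractional rates.

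Our lower bound borrows three tools. The first is the family of words with widely separated frequencies of \citet{bukh2014}; separated frequencies also appear in the scheduling lower bounds of \citet{mastrolilli2011}. The second is the variance argument and concatenation scheme of \citet{guruswami2020}, which Lemmas~\ref{lem:inner} and~\ref{lem:outer} adapt to fractional rates. The third is the hardness of hypergraph vertex cover \citep{dinur2005}. The main new ingredient is the amplification in Proposition~\ref{prop:words}.

\subsection{Contributions}

We establish the following results:
\begin{enumerate}
\item We prove that $\rho$ is the exact approximation threshold of the minimum time-to-outage for every convex spread law and wind set (Theorem~\ref{thm:main}). We compute $\rho$ for the Rothermel law with unrestricted wind direction and for the ball relaxation of that law (Proposition~\ref{prop:values});
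\item We construct a universal wind (Theorem~\ref{thm:universal}). As a consequence, one wind scenario dominates all others once the base rate of spread is multiplied by any factor above $\rho$ (Corollary~\ref{cor:scenario});
\item We show, with no complexity assumption, that solving all subcontingencies of any fixed size exactly does not improve on the factor $\rho$ (Corollary~\ref{cor:subsets}); and
\item We give an approximation scheme when either the fuel contrast or the number of elements is bounded (Theorem~\ref{thm:ptas}).
\end{enumerate}

Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:words} develops the combinatorial part of the lower bound, and Section~\ref{sec:hard} embeds it in a landscape. Section~\ref{sec:ptas} treats bounded contrast, and Section~\ref{sec:conclusion} discusses the scope of the results.

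\subsection{Notation}

We write $\Brack{n}$ for $\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $\mathcal{B}_r(c)$ for the closed disc of radius $r$ about $c$. Sums of sets are Minkowski sums, and $\per$ is the perimeter of a planar convex set. For a word $X$, the word $X^j$ consists of $j$ copies of $X$. Constants and polynomials may depend on the spread law and on the fixed accuracy, but not on the instance unless we say so.

\section{The Adversarial Model and Its Approximation Threshold}
\label{sec:model}

\subsection{Spread Laws and Landscapes}

A \emph{spread law} consists of a set $\W\subset\mathbb{R}^2$ of admissible winds and, for each $w\in\W$, a set $\K(w)\subset\mathbb{R}^2$ of fire velocities. Let $\K^*:=\conv\bigcup_{w\in\W}\K(w)$.

\begin{assumption}
\label{ass:law}
The set $\{(w,d): w\in\W,\ d\in\K(w)\}$ is compact, each $\K(w)$ is convex and contains $0$, and $\mathcal{B}_{\Rlo}(0)\subseteq\K^*\subseteq\mathcal{B}_{\Rhi}(0)$ for some $\Rlo,\Rhi>0$.
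\end{assumption}

\citet{brun2026} take $\W=\mathcal{B}_\varepsilon(\overline{w})$. Their \emph{Rothermel law} and \emph{ball law} are
\[
\K^{\mathrm r}(w)=\Big\{d:\ \ip{d}{w}\ge0,\ \norm{d}\le V\big(1+C(\ip{d}{w}/\norm{d})^B\big)\Big\}
\quad\text{and}\quad
\K^{\circ}(w)=\mathcal{B}_{r^\circ}(\kappa w),
\]
where $0/0=0$, $r^\circ=V+\frac{CV}{2}\overline{W}^B$, $\kappa=\frac{CV}{2}\overline{W}^{B-1}$, and $\overline{W}=\norm{\overline w}+\varepsilon$. The first set is convex for $0<B\le1$ \citep[Prop.~1]{brun2026}; for $B>1$ we take its convex hull. Both laws satisfy Assumption~\ref{ass:law} when $\varepsilon>0$.

We fix the law. An \emph{instance} has three parts.
\begin{itemize}
\item The \emph{landscape} is a box $\Omega$, subdivided into closed convex polygons $\mathcal{P}_r$, $r\in\mathcal{R}$, with nonempty interiors and rational multipliers $\mu_r\in(0,1]$. We set $\mu(x):=\max\{\mu_r:x\in\mathcal{P}_r\}$ in $\Omega$, and $\mu(x):=\mulo:=\min_r\mu_r$ outside $\Omega$.
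\item Each \emph{element} $e\in\E$ is a point or segment $\mathcal{L}_e\subseteq\Omega$.
\item The \emph{ignition set} $\mathcal{X}_0$ is either one point of $\Omega$ (fixed ignition) or all of $\Omega$ (free ignition).
\end{itemize}
All coordinates are integers. As is natural for raster data, the \emph{size} $S$ is the largest of the encoding length, the absolute values of the coordinates, and $1/\mulo$.

A \emph{wind history} is a measurable function $w:[0,\infty)\to\W$. A \emph{fire path} is a Lipschitz curve with
\begin{equation}
\label{eq:cont}
\dot x(t)\in\mu(x(t))\,\K(w(t))\quad\text{for almost all }t .
\end{equation}
A path may wait, since $0\in\K(w)$. The minimum time-to-outage $t^*=t^*(\E)$ is the infimum of the times $t$ for which some wind history and some $x_0\in\mathcal{X}_0$ admit, for every $e\in\E$, a fire path from $x_0$ that reaches $\mathcal{L}_e$ by time $t$.

For a period length $\Delta>0$, we define $t^*_\Delta$ in the same way, with a constant wind $w_i$ in period $i$ and the dynamics
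\begin{equation}
\label{eq:disc}
x_{i+1}\in x_i+\Delta\,\mu(x_i)\,\K(w_i).
\end{equation}
The case $\Delta=1$ gives the hourly dynamics of \citet{brun2026}. We write $t^*_0:=t^*$.

\subsection{The Spread Ratio}

A list $w_1,\dots,w_m\in\W$, with repetitions allowed, is an \emph{$\alpha$-pattern} if
\begin{equation}
\label{eq:pattern}
\K^*\subseteq\frac{\alpha}{m}\sum_{i=1}^m\K(w_i).
\end{equation}
The \emph{spread ratio} $\rho$ is the infimum of the $\alpha>0$ for which an $\alpha$-pattern exists. Clearly $\rho\ge1$. It is finite, since some points $d_i\in\K(w_i)$, $i\in\Brack m$, have $0$ in the interior of their convex hull, and $\sum_i\K(w_i)$ contains this hull.

\begin{theorem}
\label{thm:main}
Fix a spread law satisfying Assumption~\ref{ass:law}, and fix $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item There are a polynomial $P$ and a polynomial-time algorithm with the following property. Given an instance and a rational $\Delta\in[0,1/P(S)]$, the algorithm returns an ignition point, a periodic wind history, and a time $t\le(\rho+\eta)\,t^*_\Delta$ by which the resulting fire reaches every element.
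\item Let $\rho-\eta>1$. Given an instance and a number $T\le\poly(S)$, it is NP-hard to distinguish between
\[
t^*_\Delta\le T\ \ \text{for all }\Delta\in[0,1]
\qquad\text{and}\qquad
t^*_\Delta>(\rho-\eta)\,T\ \ \text{for all }\Delta\in[0,1].
\]
This holds for both fixed and free ignition, even if the elements are points and the landscape is a raster of equal squares with three distinct multipliers.
\end{enumerate}
\end{theorem}

We prove part (a) in Section~\ref{sec:upper} and part (b) in Sections~\ref{sec:words} and~\ref{sec:hard}. First, Proposition~\ref{prop:values} evaluates the threshold.

\begin{proposition}
\label{prop:values}
Suppose $\W=\mathcal{B}_\varepsilon(0)$ and rotating $w$ rotates $\K(w)$ by the same angle, as in the Rothermel law. Let $R$ be the largest norm of a point of $\K^*$. Then
\[
\rho=\frac{2\pi R}{\max_{w\in\W}\per\K(w)}\le\pi .
\]
For the ball law with any nominal wind $\overline w$, we have $\rho=1+\kappa\varepsilon/r^\circ<2$.
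\end{proposition}

\begin{proof}
In the first case $\K^*=\mathcal{B}_R(0)$. Perimeter is monotone and Minkowski additive, so \eqref{eq:pattern} implies $2\pi R\le\alpha\max_w\per\K(w)$. Conversely, take $w$ of largest perimeter. By Cauchy's formula, the support function of the average of $m$ equally spaced rotations of $\K(w)$ converges uniformly to $\per\K(w)/2\pi$. This gives equality. Some $\K(w)$ contains a segment of length $R$, so $\rho\le\pi$.

For the ball law, $\K^*=\mathcal{B}_{r^\circ+\kappa\varepsilon}(\kappa\overline w)$, and every average of spread sets is a disc of radius $r^\circ$. Hence $\rho\ge\alpha:=1+\kappa\varepsilon/r^\circ$. As $\kappa\overline W<r^\circ$, we have $\alpha<2$ and $\overline w/\alpha\in\W$. Finally, $\alpha\K^\circ(\overline w/\alpha)=\K^*$.
\end{proof}

Table~\ref{tbl:values} lists the thresholds under the chaparral calibration of \citet{brun2026}.

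\begin{table}[ht]
\centering
\begin{tabular}{@{}lrrrr@{}}
\toprule
Law & $B$ & $\norm{\overline w}$ (mi/hr) & $\varepsilon$ (mi/hr) & $\rho$\\
\midrule
Rothermel & 0.9093 & 0 & 50 & 1.96\\
Ball & 1 & 0 & 50 & 1.98\\
Ball & 1 & 40 & 10 & 1.20\\
\bottomrule
\end{tabular}
\caption{Approximation thresholds for $C=2.5010$, rounded to two decimals.}
\label{tbl:values}
\end{table}

\section{A Universal Wind}
\label{sec:upper}

Let $D(x,y)$ be the infimum of the durations of Lipschitz curves from $x$ to $y$ with $\dot x\in\mu(x)\K^*$. Every fire path is such a curve. Therefore the \emph{decoupled time}
\[
\tdec:=\min_{x_0\in\mathcal{X}_0}\ \max_{e\in\E}\ \min_{y\in\mathcal{L}_e}D(x_0,y)
\]
is a lower bound on $t^*$. The minima exist because $D$ is $(\mulo\,\Rlo)^{-1}$-Lipschitz in each argument. In effect, this bound grants each element its own wind.

\subsection{Following Any Fire with a Cyclic Wind}

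Fix an $\alpha$-pattern. The \emph{cyclic wind} with dwell time $p$ blows $w_1,\dots,w_m$ for time $p$ each, and then repeats.

\begin{lemma}
\label{lem:track}
Suppose $y-x\in\theta\mu'\K^*$, and $\mu\ge\mu'$ within distance $mp\mu'\Rhi$ of the segment $[x,y]$. Under the cyclic wind, a fire path can go from $x$ to $y$ in a whole number of cycles, of total duration at most $\alpha\theta+mp$. The same holds for \eqref{eq:disc} if $p$ is a multiple of $\Delta$.
\end{lemma}

\begin{proof}
We may assume $\theta>0$. Let $j=\lceil\alpha\theta/(mp)\rceil$. By \eqref{eq:pattern}, $(y-x)/j=p\mu'\sum_id_i$ for some $d_i\in\K(w_i)$. For $j$ cycles, move with velocity $\mu'd_i$ while $w_i$ blows. Each cycle starts on $[x,y]$ and covers a distance of at most $mp\mu'\Rhi$, so these velocities are admissible.
\end{proof}

The condition on $\mu$ always holds for $\mu'=\mulo$. Hence any displacement of length $\ell$ can be made in time $c_0\ell+mp$, where $c_0:=\alpha/(\mulo\,\Rlo)=O(S)$. We call such a move a \emph{hop}.

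\begin{theorem}
\label{thm:universal}
For every $\alpha$-pattern and every landscape there is a number $c$ such that, for all $x,y\in\mathbb{R}^2$ and $p>0$, the cyclic wind carries a fire from $x$ to $y$ within time $\alpha D(x,y)+cp$. In particular, $\tdec\le t^*\le\rho\,\tdec$.
\end{theorem}

\begin{proof}
Add the region $\mathcal{P}_0=\mathbb{R}^2$ with multiplier $\mu_0=\mulo$. A \emph{link} of duration $\theta$ is a segment $[x',y']$ in some region $\mathcal{P}_r$ with $y'-x'\in\theta\mu_r\K^*$.

We first replace a curve in the definition of $D$ by boundedly many links of the same total duration. Suppose that the curve meets $j$ regions during its open time interval. Choose one of them, $\mathcal{P}_r$, with the largest multiplier, and let $t_1$ and $t_2$ be the infimum and supremum of the times at which it is met. Since $\K^*$ is convex, $x(t_2)-x(t_1)\in(t_2-t_1)\mu_r\K^*$. Since $\mathcal{P}_r$ is closed and convex, this chord is a link. The open intervals before $t_1$ and after $t_2$ each meet at most $j-1$ regions. By induction, $2^j-1$ links suffice.

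Next, we claim that the cyclic wind traverses a link of duration $\theta$ in time
\begin{equation}
\label{eq:link}
\alpha\theta+\poly(S)\,p .
\end{equation}
For a link in $\mathcal{P}_0$ this is Lemma~\ref{lem:track}. Any other region is a convex integer polygon, and so contains a disc $\mathcal{B}_\omega(z)$ with $\omega\ge1/(16S)$. Move both ends of the link toward $z$ by the fraction $\min\{1,mp\Rhi/\omega\}$. The new link is either a point or has its $mp\Rhi$-neighborhood inside the region. We hop to its start, apply Lemma~\ref{lem:track}, and hop to the end of the original link. Both hops have length $O(S^2p)$, which proves \eqref{eq:link}.

Apply these two steps to a curve of duration at most $D(x,y)+p$. The final statement follows by letting $p\to0$ and $\alpha\to\rho$.
\end{proof}

Theorem~\ref{thm:universal} can also be read as a change in the rate of spread. This reading allows the forecast to vary by hour.

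\begin{corollary}
\label{cor:scenario}
Suppose that each of finitely many hours has its own spread law satisfying Assumption~\ref{ass:law}, and let $\alpha$ exceed all their spread ratios. For every landscape there is one admissible wind history with the following property. With all velocities multiplied by $\alpha$, and from any ignition point, it reaches by the end of each hour every point that any admissible history reaches by then under \eqref{eq:cont}.
\end{corollary}

\begin{proof}
For each hour, take an $\alpha'$-pattern with $\alpha'<\alpha$ and a dwell time with $\alpha'+cp\le\alpha$. Run this cyclic wind $\alpha$ times faster. If some fire moves from $x$ to $y$ during the hour, then $D(x,y)\le1$. By Theorem~\ref{thm:universal}, the accelerated fire makes the same move within the hour. The result follows by induction over the hours.
\end{proof}

Thus a robust model that protects against this one wind scenario protects against every outage sequence that the uncertain wind can produce.

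\subsection{Short Periods}

A discrete path may overshoot the edge of a fast region. Lemma~\ref{lem:robust} shows that this matters little when the periods are short. Let $\mu^\delta(x)$ be the maximum of $\mu$ on $\mathcal{B}_\delta(x)$, and let $t^*[\delta]$ be the minimum time-to-outage with $\mu^\delta$ in place of $\mu$ in \eqref{eq:cont}.

\begin{lemma}
\label{lem:robust}
For $\gamma\in(0,1]$ there is $\delta=1/\poly(S/\gamma)$ such that $t^*\le t^*[\delta]+\gamma$. Consequently, $t^*\le t^*_\Delta+\gamma$ whenever $\Delta\le\delta/\Rhi$.
\end{lemma}

\begin{proof}
Split the sides of the regions at all vertices of the subdivision. The resulting edges have integer endpoints. Hence disjoint edges are at distance at least $1/(3S)$, and adjacent edges form an angle of at least $1/(8S^2)$. It follows that there is $Q=\poly(S)\ge1$ such that any disc of radius $\theta\le1/Q$ that meets two edges has its center within $Q\theta$ of a vertex.

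Let $\delta\le\theta/2$, and take a solution for $\mu^\delta$ of duration $t\le t^*[\delta]+\gamma/2$. Note that $t\le\poly(S)$, since $t^*[\delta]\le t^*\le\rho\tdec$. Cut time into slices of duration at most $\theta/(2\Rhi)$. We keep the wind of every slice, and insert a phase of cyclic wind at every slice boundary. During these phases each path hops or waits.

Consider one original path, and let $z_j$ be its position at the start of slice $j$. We construct a true fire path which, whenever we come to treat a slice $j$, is within $\delta$ of $z_j$.
\begin{itemize}
\item Suppose $z_j$ is farther than $Q\theta$ from all vertices. On $\mathcal{B}_\theta(z_j)$, the function $\mu$ takes at most two values, the larger on a closed half-plane. Let $\nu$ be the unit normal pointing into that half-plane, or any unit vector if $\mu$ is constant. Then $\mu(x+\delta\nu)\ge\mu^\delta(x)$ on $\mathcal{B}_{\theta/2}(z_j)$. So the translate of this slice of the path by $\delta\nu$ satisfies \eqref{eq:cont}. We hop at most $2\delta$ to its start and follow it.
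\item Suppose $z_j$ is within $Q\theta$ of a vertex. Let $j'$ be the last slice that starts within $Q\theta$ of that vertex. We wait through slices $j,\dots,j'$ and then hop at most $(2Q+1)\theta$ to $z_{j'+1}$. This happens at most once for each pair of an element and a vertex.
\end{itemize}
A final hop of length at most $\delta$ reaches the element. As the dwell time tends to zero, the total inserted time tends to at most
\[
c_0\big[\,2\delta\,(2\Rhi t/\theta+2)+S^2(2Q+1)\theta\,\big].
\]
Choosing first $\theta$ and then $\delta$ inverse polynomial makes this less than $\gamma/2$. For the second statement, the linear interpolation of a path of \eqref{eq:disc} is a fire path for $\mu^\delta$ when $\Delta\Rhi\le\delta$.
\end{proof}

\subsection{The Approximation Algorithm}

\begin{theorem}[\citealt{cheng2008}]
\label{thm:cheng}
Consider a triangulated planar subdivision with $n$ vertices. Let each face carry a possibly asymmetric convex distance function whose unit ball lies between $\mathcal{B}_{1/\chi}(0)$ and $\mathcal{B}_1(0)$. A polygonal path between two given points, of cost at most $1+\gamma$ times the optimum, can be found in time polynomial in $n$, $\chi$, and $1/\gamma$.
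\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By linear programming, minimize over $x_0\in\mathcal{X}_0$ the largest $\ell_\infty$-distance to an element. If the value is zero, return the minimizer and $t=0$. Otherwise, by Helly's theorem, the value is determined by at most three elements. It is then the positive value of a linear program of constant size with integer data $O(S)$. Hence $\tdec\ge1/\poly(S)$.

Fix an $\alpha$-pattern and $\gamma\in(0,1)$ with $\alpha(1+2\gamma)/(1-\gamma)\le\rho+\eta$. Between points of $\Omega$, the distance $D$ can be computed inside $\Omega$, since an excursion can be replaced by its chord. Approximate $\K^*$ from inside by a fixed rational polygon, and place nets of inverse polynomial spacing on $\mathcal{X}_0$ and on every $\mathcal{L}_e$. Apply Theorem~\ref{thm:cheng}, with $\chi=O(S)$, to all pairs of net points.

Since $D$ is Lipschitz, this gives an ignition point and, for each element, a chain of $\poly(S)$ links of total duration at most $(1+\gamma)\tdec$. Return the cyclic wind with $p=\Delta$, or with $p=1/P(S)$ if $\Delta=0$. For $P$ large enough, \eqref{eq:link} shows that every element is reached by a time $t\le\alpha(1+2\gamma)\tdec$, and Lemma~\ref{lem:robust} gives $\tdec\le t^*\le t^*_\Delta+\gamma\tdec$. Therefore $t\le(\rho+\eta)t^*_\Delta$.
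\end{proof}

\section{Words That Cannot Share a Wind}
\label{sec:words}

In this section, a letter stands for a direction of spread and a word stands for a corridor of fuel. Fix an alphabet $\Brack q$ and a number $\beta\in(0,1)$. A \emph{schedule} is a measurable function $y:[0,\infty)\to[0,1]^q$ with
\[
\sum_{a=1}^q y_a(t)\le q\beta\quad\text{for all }t .
\]
An \emph{execution} of the word $a_1\cdots a_\ell$ is a sequence of times $t_0\le\dots\le t_\ell$ such that $\int_{t_{i-1}}^{t_i}y_{a_i}\ge1$ for every $i$. Its \emph{duration} $t_\ell-t_0$ is at least $\ell$.

The constant schedule $y_a=\beta$ executes every word in time $1/\beta$ per letter. Our goal is a family of words for which no schedule does much better on most members, although suitable small subfamilies have a very short common supersequence.

\begin{proposition}
\label{prop:words}
Let $1\le\sigma<1/\beta$. There are constants $K$ and $c$ such that, given $n\ge2$, one can construct in time $\poly(n)$ an integer $L$ and words $X_v$, $v\in\Brack n^K$, of equal length, with the following properties.
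\begin{enumerate}[label=(\alph*)]
\item For each $H\subseteq\Brack n$, the words $X_v$ with $v\in H^K$ have a common supersequence of length at most $(1+c|H|/n)L$.
\item For each schedule, at most half of the indices $v$ are such that $X_v$ has an execution inside $[0,\sigma L]$.
\end{enumerate}
\end{proposition}

\subsection{A Code against Schedules}

We first build many words of which only a bounded number can be executed quickly at the same time. The two lemmas follow the plan of \citet{guruswami2020}. In both, it is essential that the bound does not depend on the number of words.

\begin{lemma}
\label{lem:inner}
Let $1\le\sigma<1/\beta$. There is a constant $k_1\ge1$ such that, for every $F$, there are words $Z_1,\dots,Z_F$ of a common length $\lambda$ with the following property. For every schedule and every interval of length $\sigma\lambda$, at most $k_1$ of the words have an execution inside the interval.
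\end{lemma}

\begin{proof}
Let $\gamma=1-\beta\sigma$, fix an integer $M\ge2q(\sigma+4)/\gamma$, and let $\lambda=qM^{2F+2}$. With $h=M^{2f}$, the word $Z_f$ consists of $\lambda/(qh)$ copies of the \emph{round} $1^h2^h\cdots q^h$.

Enlarge the given interval to an interval $I$ whose length $\Lambda\le(\sigma+1/M)\lambda$ is a multiple of $M^{2F+1}$. For $0\le f\le F$, divide $I$ into cells of length $M^{2f+1}$, and let $y^f$ be the function obtained by averaging $y$ over each cell. These partitions are nested, so the differences $y^{f-1}-y^f$ are orthogonal in $L^2(I;\mathbb{R}^q)$, and
\begin{equation}
\label{eq:energy}
\sum_{f=1}^F\int_I\norm{y^{f-1}-y^f}^2\le\int_I\norm{y}^2\le q\Lambda .
\end{equation}

Fix an execution of $Z_f$ inside $I$, and let $E_a$ be the set of times that it spends on letter $a$. The \emph{coarse} cells of $y^f$ have length $Mh$, and the \emph{fine} cells of $y^{f-1}$ have length $h/M$. Let $E'$ be the union of the fine cells whose interior contains the start or end of a run $a^h$. Then $|E'|\le(\lambda/h+1)h/M\le2\lambda/M$.

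For a coarse cell $Q$, let $n_Q$ count the rounds executed entirely inside $Q$. Each cell boundary interrupts at most one round, so $qh\sum_Qn_Q\ge\lambda-q\Lambda/M$. On $Q$ we have $\sum_a|E_a\cap Q|\le|Q|$ and $\sum_ay^f_a\le q\beta$. By the Cauchy--Schwarz inequality, some letter $a$ satisfies $|E_a\cap Q|\,y^f_a\le\beta|Q|/q$. Up to null sets, each fine cell outside $E'$ is contained in $E_a$ or disjoint from it. Thus
\[
h\,n_Q\le\int_{E_a\cap Q}y_a
\le|E'\cap Q|+\int_{E_a\cap Q}y_a^{f-1}
\le|E'\cap Q|+\frac{\beta|Q|}{q}+\int_Q\norm{y^{f-1}-y^f}.
\]
Multiplying by $q$ and summing over $Q$ gives
\[
q\int_I\norm{y^{f-1}-y^f}\ \ge\ \lambda-\beta\Lambda-\frac{q\Lambda}{M}-\frac{2q\lambda}{M}\ \ge\ \Big(\gamma-\frac{q(\sigma+4)}{M}\Big)\lambda\ \ge\ \frac{\gamma\lambda}{2}.
\]
So the $f$-th term of \eqref{eq:energy} is at least $\gamma^2\lambda^2/(4q^2\Lambda)$. Hence $k_1=4q^3(\sigma+1)^2/\gamma^2$ suffices.
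\end{proof}

The length $\lambda$ is exponential in $F$. Concatenation with an outer code removes this dependence.

\begin{lemma}
\label{lem:outer}
Let $1\le\sigma<1/\beta$. There is a constant $k_2$ such that, given $N\ge2$, one can construct in time $\poly(N)$ words $U_1,\dots,U_N$ of a common length $L_0$ with the following property. For every schedule and every interval of length $L_0$, at most $k_2$ of the words have an execution that starts in the interval and lasts at most $\sigma L_0$.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1]$ with $\sigma+2\gamma<1/\beta$, and let $k_1$ be the constant of Lemma~\ref{lem:inner} for $\sigma+2\gamma$. Define
\[
A=\frac{k_1(\sigma+2)}{\gamma},\qquad\xi=\frac{\gamma}{\sigma+\gamma},\qquad k_2=\Big\lceil\frac{2A}{\xi}\Big\rceil,\qquad F=8^{k_2^2},\qquad\ell=\lceil\log_2N\rceil .
\]
A word in $\Brack F^\ell$ shares a subsequence of length $\lceil\ell/k_2^2\rceil$ with at most $4^\ell F^{\ell-\ell/k_2^2}=2^{-\ell}F^\ell$ words of $\Brack F^\ell$. A greedy search, as in \citet{schulman1999}, therefore finds in polynomial time $N$ \emph{outer words} whose pairwise common subsequences are shorter than $\ell/k_2^2$. To obtain $U_i$, replace every symbol $f$ of the $i$-th outer word by $Z_f$. Then $L_0=\ell\lambda$.

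The executions in question lie in an interval of length $(\sigma+1)L_0$. Cover it by at most $(\sigma+2)\ell/\gamma$ half-open slots of length $\gamma\lambda$. For each slot, list the symbols $f$ for which $Z_f$ has an execution that starts in the slot and lasts at most $(\sigma+\gamma)\lambda$. By Lemma~\ref{lem:inner}, each list has at most $k_1$ entries. Writing the lists in order gives a word $Y$ of length at most $A\ell$.

Suppose $U_i$ has an execution as in the statement. At least $\xi\ell$ of its $\ell$ inner words last at most $(\sigma+\gamma)\lambda$. They start in different slots, since each lasts at least $\lambda$. Hence some set of at least $\xi\ell$ positions of $Y$ spells a subsequence of the $i$-th outer word. The sets for two different indices share fewer than $\ell/k_2^2$ positions. A union of $k_2$ such sets would have at least $k_2\xi\ell-\ell/2>A\ell$ positions, which is impossible.
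\end{proof}

\subsection{Amplification by Delays}

Each word $X_v$ will be the concatenation $U_1\cdots U_N$ with rare delays inserted at $K$ scales. The delays at one scale separate the leading words from the trailing words. A schedule that helps most words must then help each block of the next smaller scale at two different times. This cost compounds over the scales until it exceeds what Lemma~\ref{lem:outer} allows.

\begin{proof}[Proof of Proposition~\ref{prop:words}]
\emph{Parameters.} Choose $\gamma>0$ with $\sigma_0:=\sigma+2\gamma<1/\beta$, and let $k_2$ be the constant of Lemma~\ref{lem:outer} for $\sigma_0$. Choose an integer $K\ge1$ with
\begin{equation}
\label{eq:K}
(3/4)^K\cdot8k_2\sigma_0^3K/\gamma^2\le1/2 .
\end{equation}
Set $\delta=\gamma/K$ and $\sigma_j=\sigma_0-j\delta$, so that $\sigma_K=\sigma+\gamma$. Choose an integer $g\ge1$ such that $\Gamma=2^g$ satisfies $4\sigma_0^2/\delta\le\Gamma\le8\sigma_0^2/\delta$. None of these numbers depends on $n$.

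Let $b=n^g\ge\Gamma$, and list the tuples in $\Brack n^g$ as $A_1,\dots,A_b$. Take the words $U_1,\dots,U_N$ of Lemma~\ref{lem:outer} with $N=b^K$. Put $L_j=b^jL_0$ and $L=L_K$.

\medskip\noindent\emph{Construction.} Place $U_1,\dots,U_N$ at the leaves of a complete $b$-ary tree of depth $K$. The leaves have level $0$. For a node $G$ of level $j$ and $v\in\Brack n^j$, we define a word $G[v]$. For a leaf, it is the word placed there. If $G$ has level $j\ge1$ and children $G_1,\dots,G_b$, then for $v\in\Brack n^{j-1}$ and $z\in\Brack n$,
\[
G[v,z]:=G_1[v]\,P_1\,G_2[v]\,P_2\cdots G_b[v]\,P_b .
\]
Here the \emph{delay} $P_i$ consists of $2\Gamma L_{j-1}$ copies of the letter $1$ if $z$ occurs in $A_i$, and is empty otherwise. For $v\in\Brack n^K$, let $X_v$ be the word of the root. These words have equal polynomial length, because every $z$ occurs in equally many tuples.

\medskip\noindent\emph{Proof of (a).} Repeat the construction, but at every node include the delay $P_i$ whenever $A_i$ has an entry in $H$. The result is a supersequence of every $X_v$ with $v\in H^K$. At most a fraction $g|H|/n$ of the tuples have an entry in $H$, so each level adds at most $2\Gamma Lg|H|/n$ letters. Thus $c=2\Gamma gK$ suffices.

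\medskip\noindent\emph{Proof of (b).} Fix a schedule. Divide $[0,\Gamma L]$ into closed \emph{windows} of level $j$, each of length $\Gamma L_j$. A window of level $j\ge1$ is the union of $b$ windows of level $j-1$. For a node $G$ and a window $J$, both of level $j$, and for $v\in\Brack n^j$, define the \emph{saving}
\[
s(G,J,v):=\max\{0,\ \sigma_jL_j-\theta\},
\]
where $\theta$ is the least duration of an execution of $G[v]$ inside $J$. This least duration is attained by compactness, and we set $\theta=\infty$ if there is no execution. We claim that, for $j\ge1$ and $v\in\Brack n^{j-1}$,
\begin{equation}
\label{eq:contract}
\frac1n\sum_{z=1}^ns\big(G,J,(v,z)\big)\le\frac34\,\Theta,
\qquad\text{where}\quad
\Theta:=\sum_{i=1}^b\sum_{J'\subseteq J}s(G_i,J',v)
\end{equation}
and $J'$ ranges over windows of level $j-1$.

To prove the claim, measure time and savings in units of $L_{j-1}$, and abbreviate $s_z=s(G,J,(v,z))$. A \emph{timetable} is a sequence $\tau(0)\le\dots\le\tau(b)$ in $J$ whose $i$-th \emph{step} $[\tau(i-1),\tau(i)]$ contains an execution of $G_i[v]$, for every $i$. If $s_z>0$, then a shortest execution of $G[v,z]$ gives a timetable $\tau_z$ of duration $\sigma_jb-s_z$, whose $i$-th step executes $G_i[v]P_i$. This step lasts at least $2\Gamma$ if $z$ occurs in $A_i$.

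\smallskip\noindent\emph{Step 1: one timetable.} Let a timetable have duration at most $\sigma_jb-s$, where $s\ge0$. Then
\[
\sum_{i=1}^b\Big(\sigma_{j-1}-\big(\tau(i)-\tau(i-1)\big)\Big)\ge s+\delta b .
\]
Every term is at most $\sigma_0$. If step $i$ lies in a window $J'$ of level $j-1$, then its term is at most $s(G_i,J',v)$. At most $\sigma_0b/\Gamma+1\le(\sigma_0+1)b/\Gamma$ steps lie in no such window. Discard these steps, together with any further set of at most $(\sigma_0+1)b/\Gamma$ steps. The discarded terms sum to at most $4\sigma_0^2b/\Gamma\le\delta b$. Therefore the terms $s(G_i,J',v)$ of $\Theta$ that correspond to the remaining steps sum to at least $s$. In particular, $s_z\le\Theta$ for all $z$.

\smallskip\noindent\emph{Step 2: two timetables.} Let $s$ be the $\lceil n/2\rceil$-th largest of the values $s_z$. We show that $2s\le\Theta$, and may assume $s>0$. The set $\mathcal{Z}=\{z:s_z\ge s\}$ has at least $n/2$ members. Define
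\[
\tau^-(i)=\min_{z\in\mathcal{Z}}\tau_z(i)\qquad\text{and}\qquad\tau^+(i)=\max_{z\in\mathcal{Z}}\tau_z(i).
\]
Step $i$ of $\tau^-$ contains step $i$ of the timetable that attains the minimum at $i$. Step $i$ of $\tau^+$ contains step $i$ of the timetable that attains the maximum at $i-1$. Hence $\tau^-$ and $\tau^+$ are timetables. Both have duration at most $\sigma_jb-s$, by comparison with the minimizer at $0$ and the maximizer at $b$, respectively.

Call $i$ \emph{tight} if $\tau^+(i-1)-\tau^-(i-1)\le\Gamma$. If $i$ is tight and some $z\in\mathcal{Z}$ occurs in $A_i$, then
\[
\tau^+(i)\ge\tau_z(i)\ge\tau_z(i-1)+2\Gamma\ge\tau^+(i-1)+\Gamma .
\]
Since $\tau^+$ has duration at most $\sigma_0b$, this happens for at most $\sigma_0b/\Gamma$ indices. Also, at most $2^{-g}b=b/\Gamma$ tuples have no entry in $\mathcal{Z}$. So at most $(\sigma_0+1)b/\Gamma$ indices are tight.

Apply Step 1 to both $\tau^-$ and $\tau^+$, discarding the tight indices. At any other index, their two steps start more than $\Gamma$ apart and cannot lie in the same window. The two timetables therefore account for disjoint sets of terms of $\Theta$, and $2s\le\Theta$.

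By Steps 1 and 2, all values $s_z$ are at most $\Theta$, and at least half of them are at most $\Theta/2$. This proves \eqref{eq:contract}.

\smallskip\noindent\emph{Step 3: iteration.} Let $\Psi_j$ be the average over $v\in\Brack n^j$ of $\sum_{G,J}s(G,J,v)$, where the sum is over all nodes and windows of level $j$. Each pair of a node and a window of level $j-1$ lies below exactly one such pair of level $j$. Hence \eqref{eq:contract} gives $\Psi_j\le\frac34\Psi_{j-1}$.

There are $N$ windows of level $0$. By Lemma~\ref{lem:outer}, at most $\Gamma k_2$ leaves have a positive saving in each of them, so $\Psi_0\le\Gamma k_2\sigma_0L$. If $X_v$ has an execution inside $[0,\sigma L]\subseteq[0,\Gamma L]$, then its saving at the root is at least $\gamma L$. The fraction of such $v$ is therefore at most
\[
\frac{\Psi_K}{\gamma L}\le(3/4)^K\,\frac{\Gamma k_2\sigma_0}{\gamma}\le\frac12,
\]
where the last inequality uses $\Gamma\le8\sigma_0^2K/\gamma$ and \eqref{eq:K}.
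\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

\subsection{Competing Directions}

Let $h(w,u):=\max_{d\in\K(w)}\ip{u}{d}$ and $h^*(u):=\max_{d\in\K^*}\ip ud$. The function $h$ is upper semicontinuous in $w$, and so is measurable. Lemma~\ref{lem:dual} is the dual form of \eqref{eq:pattern}. It gives directions that can each be served at full speed, while no wind serves them at an average rate much above $1/\rho$.

\begin{lemma}
\label{lem:dual}
For every $\beta>1/\rho$ there are an integer $q$, vectors $u_a$, winds $\hat w_a\in\W$, and velocities $d_a\in\K(\hat w_a)$, for $a\in\Brack q$, such that
\[
\ip{u_a}{d_a}=h^*(u_a)=1\qquad\text{and}\qquad\sum_{a=1}^qh(w,u_a)\le q\beta\quad\text{for all }w\in\W .
\]
\end{lemma}

\begin{proof}
The set $\mathcal{U}=\{u:h^*(u)=1\}$ is compact. On it, the functions $h(w,\cdot)$ are $\Rhi$-Lipschitz with values in $[0,1]$. Inclusion \eqref{eq:pattern} holds exactly when $\frac1m\sum_ih(w_i,\cdot)\ge1/\alpha$ on $\mathcal{U}$. Since rational weights are dense, every convex combination of the functions $h(w,\cdot)$ has minimum at most $1/\rho$ on $\mathcal{U}$.

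Fix $\beta'\in(1/\rho,\beta)$. On a sufficiently fine finite net $\mathcal{U}'\subset\mathcal{U}$, every such combination has minimum at most $\beta'$. So the convex hull of the vectors $(h(w,u))_{u\in\mathcal{U}'}$ misses the open orthant in which all coordinates exceed $\beta'$. A separating hyperplane gives a probability vector $\nu$ with $\sum_u\nu_uh(w,u)\le\beta'$ for all $w$. Approximate $\nu$ by a rational probability vector, and list each $u$ with the corresponding multiplicity. Finally, $h^*(u_a)$ is attained on the compact set $\bigcup_w\K(w)$.
\end{proof}

\subsection{Tests from Vertex Covers}

A \emph{vertex cover} of a hypergraph is a set of vertices that meets every edge.

\begin{theorem}[\citealt{dinur2005}]
\label{thm:dgkr}
For every $\eta_0\in(0,1/2)$ there is an integer $k$ for which the following is NP-hard. Given a $k$-uniform hypergraph on $\Brack n$, distinguish whether some vertex cover has at most $\eta_0n$ vertices, or every vertex cover has at least $(1-\eta_0)n$ vertices.
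\end{theorem}

This is the gap given by Lemmas~4.2 and~4.3 of the arXiv version, for $k$ large. As noted there, the vertex weights are removed by duplicating vertices.

Given such a hypergraph, we define certain subsets of $\Brack n^j$, which we call \emph{tests of depth $j$}. The only test of depth $0$ consists of the empty tuple. To form a test of depth $j$, choose an edge and, for each of its vertices $z$, a test $\mathcal{A}_z$ of depth $j-1$. The new test is $\bigcup_z(\mathcal{A}_z\times\{z\})$. For fixed $j$ and $k$ there are polynomially many tests, each with $k^j$ members.

\begin{lemma}
\label{lem:tests}
If $H$ is a vertex cover, then $H^j$ meets every test of depth $j$. If every vertex cover has at least $n'$ vertices, then any set $\mathcal{F}\subseteq\Brack n^j$ that meets every test of depth $j$ has at least $(n')^j$ members.
\end{lemma}

\begin{proof}
We use induction on $j$. For the first statement, choose a vertex of the edge in $H$. For the second, consider the vertices $z$ for which $\{v:(v,z)\in\mathcal{F}\}$ meets every test of depth $j-1$. They form a vertex cover, since an edge avoiding them would give a test that misses $\mathcal{F}$. Each of them contributes at least $(n')^{j-1}$ members.
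\end{proof}

\subsection{The Landscape}
\label{sec:landscape}

Choose $\sigma$, $\beta$, and a rational $\gamma\in(0,1)$ with
\begin{equation}
\label{eq:gap}
\rho-\eta<\sigma<1/\beta<\rho\qquad\text{and}\qquad(1-\gamma)\sigma>(\rho-\eta)(1+3\gamma)(1+\gamma).
\end{equation}
Take the alphabet of Lemma~\ref{lem:dual} and the constants $K,c$ of Proposition~\ref{prop:words}. Choose $\eta_0$ with $c\eta_0\le\gamma$ and $(1-\eta_0)^K>1/2$. Given a hypergraph from Theorem~\ref{thm:dgkr}, construct the words $X_v$ and set $T=(1+3\gamma)(1+\gamma)L$. We also fix any $\alpha$-pattern $w_1,\dots,w_m$. For now we allow multipliers above $1$ and fractional coordinates, and we rescale at the end.

\medskip\noindent\emph{The drawing.} Fix an integer $\omega>\max_a\norm{d_a}$. The \emph{tile} of letter $a$ is the square $[-\omega,\omega]^2$ with a simple polygonal arc from $(-\omega,0)$ to $(\omega,0)$. The arc lies in the interior of the square except at its ends, and it includes the segment from $-d_a/2$ to $d_a/2$, traversed in this direction. We call that segment the \emph{gate}. The \emph{row} of a word consists of its tiles, placed from left to right.

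For each test $\mathcal{A}$ of depth $K$, create two identical \emph{groups}, each containing the row of $X_v$ for every $v\in\mathcal{A}$. Stack all rows vertically, group by group. Join the left ends of all rows by one vertical segment. Within each group, join the right ends by a vertical segment, and place a point element at the right end of its first row.

Removing the relative interiors of the gates splits the drawing into connected pieces, called \emph{connectors}. The leftmost connector is the \emph{trunk}. For fixed ignition, $x_0$ is the left end of some row. Let $\mathcal{G}$ be the graph whose nodes are the connectors and whose edges are the gates. The rows are internally disjoint paths in $\mathcal{G}$, and every simple path from the trunk to the connector of an element is a row of that element's group.

Only finitely many local configurations of tiles occur. By compactness, there is a constant $\zeta$, with $1/\zeta$ an integer, such that the closed $4\zeta$-neighborhoods have the following properties:
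\begin{enumerate}[label=(\roman*)]
\item The neighborhoods of distinct connectors are disjoint, and so are those of distinct gates;
\item The neighborhood of a gate meets the neighborhoods of only its two incident connectors; and
\item If $x$ and $x'$ lie in the neighborhood of a gate of letter $a$, and also in those of its entry and exit connectors, respectively, then $\ip{u_a}{x'-x}\ge1-\gamma$.
\end{enumerate}
For (iii), note that these two intersections shrink to the endpoints of the gate as $\zeta\to0$, and $\ip{u_a}{d_a}=1$.

\medskip\noindent\emph{The fuel.} Divide a box containing all these neighborhoods into pixels of side $\zeta/2$, aligned with the tiles. A pixel at distance at most $\zeta$ from a connector receives multiplier $\Phi$. Any other pixel at distance at most $\zeta$ from a gate receives multiplier $1$. All remaining pixels receive $1/\Phi$. The type of a pixel is read from a fixed finite table of local configurations, so the vectors $d_a$ need not be rational.

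Any two points of a connector are joined within it by a polygonal path with at most $c_1=O(1)$ segments and length at most $\ell_1=\poly(n)$. Let $p_0=\zeta/(m\Phi\Rhi)$. We choose an integer $\Phi=\poly(n)$, at least $2$, so large that
\begin{equation}
\label{eq:Phi}
\frac{\sigma L\Rhi}{\Phi}<\zeta\qquad\text{and}\qquad\frac{\alpha\ell_1}{\Phi\Rlo}+c_1mp_0\le\gamma .
\end{equation}

\subsection{Analysis of the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $0\le\Delta\le p_0$. By \eqref{eq:Phi}, $\Delta\le\gamma$.

\medskip\noindent\emph{Completeness.} Suppose $H$ is a vertex cover with $|H|\le\eta_0n$. By Lemma~\ref{lem:tests}, every group contains the row of some $X_v$ with $v\in H^K$. By Proposition~\ref{prop:words}(a), these words have a common supersequence $a_1\cdots a_{L'}$ with $L'\le(1+\gamma)L$.

Blow $\hat w_{a_1},\dots,\hat w_{a_{L'}}$ in order, each for time $1$, rounded up to a multiple of $\Delta$ if $\Delta>0$. Before, between, and after them, insert as many whole cycles of the cyclic wind as fit in time $\gamma$. Use dwell time $\Delta$, or $p_0$ if $\Delta=0$. The multiplier is $\Phi$ within distance $\zeta$ of a connector. So, by Lemma~\ref{lem:track} and \eqref{eq:Phi}, a fire can move between any two points of a connector during one inserted phase.

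Along its chosen row, each path waits at the entry of a gate until the matching letter $a$ of the supersequence. It then crosses the gate with velocity $d_a$, or slightly more slowly if the time was rounded up, and moves to the next gate in the following phase. All elements are reached by time $(1+2\gamma)L'+\gamma\le T$.

\medskip\noindent\emph{Soundness.} Suppose every vertex cover has at least $(1-\eta_0)n$ vertices. Assume, for a contradiction, that some wind history $w(\cdot)$ and some ignition point in the box give paths to all elements by time $(1-\gamma)\sigma L$. If $\Delta>0$, interpolate the paths linearly.

A pixel has diameter less than $\zeta$, and a discrete step has length at most $\Delta\Phi\Rhi\le\zeta$. Hence a path has velocity in $\K(w(t))$ whenever it is farther than $3\zeta$ from all connectors. Likewise, it has speed at most $\Rhi/\Phi$ whenever it is farther than $3\zeta$ from the drawing. By \eqref{eq:Phi}, it travels a total distance less than $\zeta$ in the latter region. Each path ends on the drawing, so it stays in the $4\zeta$-neighborhood of the drawing throughout.

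By (i) and (ii), the neighborhoods of different groups, taken without the trunk, are disjoint closed sets. A path that avoids the neighborhood of the trunk therefore stays in the neighborhood of one group. The ignition point lies in at most one of these. So, for each test, the path to at least one of its two elements visits the neighborhood of the trunk.

Follow this path from that visit. Between consecutive visits to the neighborhoods of two different connectors, it stays in the neighborhood of a single gate, which joins them. There are finitely many such crossings, because the path is Lipschitz. They form a walk in $\mathcal{G}$ from the trunk to the connector of the element. Erasing the loops of this walk leaves a row of the group, whose gates are crossed from entry to exit, in order, during disjoint open time intervals.

Suppose a gate of letter $a$ is crossed during $(t_1,t_2)$. In this interval the path is outside the neighborhoods of all connectors, so (iii) gives
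\[
\int_{t_1}^{t_2}h(w(t),u_a)\,dt\ \ge\ \ip{u_a}{x(t_2)-x(t_1)}\ \ge\ 1-\gamma .
\]
By Lemma~\ref{lem:dual}, the functions $y_a(t):=h\big(w((1-\gamma)t),u_a\big)$ form a schedule. The inequality shows that the word of the row has an execution inside $[0,\sigma L]$.

Thus the set of indices $v$ for which $X_v$ has such an execution meets every test. By Lemma~\ref{lem:tests}, this set has at least $(1-\eta_0)^Kn^K>n^K/2$ members, contradicting Proposition~\ref{prop:words}(b). We conclude from \eqref{eq:gap} that $t^*_\Delta\ge(1-\gamma)\sigma L>(\rho-\eta)T$.

\medskip\noindent\emph{Rescaling.} Multiply all lengths by a constant $\chi\ge m\Rhi/\zeta$ that is an integer multiple of $2/\zeta$, and divide all multipliers by $\Phi$. The coordinates become integers, and the multipliers become $1$, $\Phi^{-1}$, and $\Phi^{-2}$. All times, including $T$ and $\Delta$, are multiplied by $\chi\Phi$. Since $\chi\Phi p_0\ge1$, the analysis covers every $\Delta\in[0,1]$. The instance has polynomial size and is built in polynomial time.
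\end{proof}

The completeness paths stay in the box, so the result also holds if fire is confined to $\Omega$, as in the conic formulation of \citet{brun2026}.

Those authors also maximize a weighted sum of hourly outages, such as the total load shed. Give weight $1$ to the outage of all elements and $0$ to every other outage, and take the horizon $\lfloor(\rho-\eta)T\rfloor$. The optimal value is positive in the first case of Theorem~\ref{thm:main}(b) and zero in the second. Hence, for every law with $\rho>1$, the weighted problem has no polynomial-time approximation within any finite factor unless $\mathrm{P}=\mathrm{NP}$.

The construction also limits a natural screening strategy, with no complexity assumption.

\begin{corollary}
\label{cor:subsets}
For every integer $j\ge1$, the supremum over instances of
\[
t^*(\E)\Big/\max_{\E'\subseteq\E,\ |\E'|\le j}t^*(\E')
\]
equals $\rho$, where the ignition point is fixed and the denominator is positive.
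\end{corollary}

\begin{proof}
The denominator is at least $\tdec$, so Theorem~\ref{thm:universal} gives the upper bound. The lower bound is trivial if $\rho=1$. Otherwise, apply Section~\ref{sec:landscape} to the hypergraph whose edges are the $n$ singletons, with $n\ge jK/\eta_0$. Its only vertex cover is $\Brack n$, so soundness gives $t^*(\E)>(\rho-\eta)T$. Each test consists of one tuple. The tuples of any $j$ elements lie in $H^K$ for some $H$ with $|H|\le jK\le\eta_0n$. The completeness argument reaches these elements by time $T$. Now let $\eta\to0$.
\end{proof}

\section{Landscapes of Bounded Contrast}
\label{sec:ptas}

The hard instances have many elements and very unequal fuels. Theorem~\ref{thm:ptas} shows that both features are needed.

\begin{theorem}
\label{thm:ptas}
Fix a spread law, $\eta\in(0,1)$, and a constant $c$. On instances with $\mulo\ge1/c$ or $|\E|\le c$, the value $t^*$ can be approximated within a factor $1+\eta$ in polynomial time.
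\end{theorem}

\begin{proof}
It suffices to obtain a factor $1+O(\eta)$, where the implied constant depends only on the law. Theorem~\ref{thm:main}(a) gives $\hat t\in[t^*,(\rho+1)t^*]$, which is either zero or at least $1/\poly(S)$. Assume the latter, and let $\vartheta=\eta\mulo\hat t$. With a small dwell time, a hop of length $2\vartheta$ takes time $O(\eta t^*)$.

Take a solution of duration $t\le(1+\eta)t^*$. Its endpoints lie in a disc of radius $2\Rhi\hat t$. A maximal $\vartheta$-separated set of endpoints has at most $\min\{|\E|,O((\eta\mulo)^{-2})\}$ members, which is bounded by a constant $k$. Thus $k$ paths, with repetitions if necessary, end within $\vartheta$ of every element.

The set $\K^{(k)}:=\conv\bigcup_w\K(w)^k\subset\mathbb{R}^{2k}$ is a convex body with $0$ in its interior. Fix a rational polytope $\mathcal{Q}\subseteq(1+\eta)\K^{(k)}$ that contains $\K^{(k)}$ in its interior. Take $\delta$ from Lemma~\ref{lem:robust} with $\gamma=\min\{1,\eta\hat t\}$. Choose an inverse polynomial time step $\tau\le\min\{\eta\hat t,\delta/(4\Rhi)\}$. On the set of points within distance $3\Rhi\hat t$ of $\Omega$, place a grid whose mesh is a sufficiently small constant multiple of $\tau\mulo$.

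Form a directed graph on the $k$-tuples of grid points, with an arc from $(x_i)$ to $(x_i')$ if
\[
\Big(\frac{x_i'-x_i}{\tau\,\mu^{\delta/2}(x_i)}\Big)_{i\in\Brack k}\in\mathcal{Q}.
\]
The sources are the tuples $(x,\dots,x)$ with $x$ within $\vartheta$ of $\mathcal{X}_0$. The sinks are the tuples that have a point within $2\vartheta$ of each element. The graph has polynomial size. Let $j$ be the least number of arcs on a path from a source to a sink.

Sample the $k$ paths above at multiples of $\tau$, and round the samples to the grid. During a step, each path stays within $\delta/2$ of its rounded starting point. So, before the displacements are rounded, the displayed vector is an average of points of $\bigcup_w\K(w)^k$. Rounding keeps it in $\mathcal{Q}$. Hence $j\tau\le t+\tau\le(1+O(\eta))t^*$.

Conversely, write the vector of an arc as $1+\eta$ times a convex combination of points of the sets $\K(w)^k$. Blowing the corresponding winds in turn realizes the arc in time $(1+\eta)\tau$. Each path stays within $\delta/2$ of $x_i$, where $\mu^\delta\ge\mu^{\delta/2}(x_i)$, so it is a fire path for $\mu^\delta$. Adding hops at both ends gives $t^*[\delta]\le(1+\eta)j\tau+O(\eta t^*)$. By Lemma~\ref{lem:robust}, $j\tau\ge(1-O(\eta))t^*$.
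\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One geometric constant governs the adversarial wildfire problem. The spread ratio $\rho$ is the worst-case delay from sharing the wind among elements, the worst-case error of screening by small subcontingencies, and the threshold for polynomial-time approximation. For contingency screening, shortest path computations give a safe lower bound on the outage time within a factor $\rho$. For robust planning, wind uncertainty can be replaced by one scenario with a larger rate of spread.

These results have limits. The hardness holds for hourly periods, but the matching algorithm requires continuous time or short periods. The universal wind uses the model's freedom to change the wind rapidly, and a bound on its rate of change would define a different problem. Finally, the hard landscapes are artificial, so exact methods may still improve considerably on the factor $\rho$ for real fuel maps.

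\end{document}
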